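# The Price of an Unknown Delay in Bandits with Latent Linear Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider latent linear-dynamics bandits whose state is a delay line. The reward couples the current action to the actions at a few known lags and at one unknown lag of at most $D$. The action set is finite, so the learner lacks only a bounded number of coefficients and $\log_2D$ bits. If the delay is known, or if it is the only lag, regret $\widetilde O(\sqrt T+D)$ is attainable. With two known lags and a suitable fixed number of actions, we show that the minimax regret becomes

$$\sqrt{DT}\,\exp\!\big(-(\log D)^{\Theta(1)}\big)$$

for all polynomial horizons $T\ge D^5$. One unknown delay therefore costs $D^{1/2-o(1)}\sqrt T$, yet the familiar rate $\sqrt{DT}$ can always be beaten by more than any power of $\log D$. Both bounds come from sets without skew corners. The lower bound makes the two known lags compute a Behrend-type example, and the upper bound turns the sparsity of all such sets into shared exploration.

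## 1 Introduction

The effect of a recommendation or an intervention often returns after a lag that nobody knows in advance. Latent linear-dynamics bandits [1, 2] describe such effects naturally: actions feed a hidden linear system, and the reward is bilinear in the current action and the state.

Hwang, Choi, Ann and Oh [1] proved the first $\widetilde O(\sqrt T)$ regret bound for this model. They also tested their algorithm on a delay line, in which an action affects the reward only after a fixed number of rounds. Their method estimates every Markov parameter up to a cutoff. If the delay may be as large as $D$, its guarantee therefore grows at least as fast as $D\sqrt T$, although almost all of these parameters vanish. This suggests a question.

> *How much regret is caused by not knowing the length of a single delay?*

One might expect a logarithmic factor, since a random action sequence tests all delays at once. We confirm that the cost is mild for a pure delay. Other lags, however, can make random play expensive. The learner must then search using nearly optimal sequences, and what matters is how many delays such a sequence can test. This turns out to be an extremal problem in additive combinatorics.

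Our contributions are as follows.

- For every finite action set and any fixed number of known lags, we give an algorithm with regret $\widetilde O\big(\sqrt{DT}\,e^{-c(\log D)^{1/12}}+D^2\big)$.
- With a fixed number of actions and two known lags, we prove that every policy has worst-case regret at least $\sqrt{DT}\,e^{-C\sqrt{\log D}}$ when $T\ge D^5$.
- If the known part of the reward may be any function of the recent actions, we show that the saving over $\sqrt{DT}$ is polynomially equivalent, up to logarithms, to the largest density of a skew corner-free set.
- We show that the dependence on $D$ is additive, up to logarithms, if the delay is known or is the only lag.

### 1.1 Related Work

**Bandits with latent dynamics and memory.** Choi et al. [2] introduced the model and obtained $\widetilde O(T^{2/3})$ regret, which [1] improved. We take blocks with a warm-up segment from [1] and from work on linear bandits with memory [3]. Liu and Jia [4] give near-optimal bounds for the latter model. Our concern is the location of a lag, which the bounds of [1, 2] do not separate from the length of the memory.

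**Delays and sparsity.** In stochastic multi-armed bandits, delayed feedback typically adds a term to the regret [6, 7]. The closest work to ours is that of Qin et al. [5], whose rewards are linear in past contexts at a few unknown lags. With independent random contexts and a horizon exceeding the maximal lag, their regret has no polynomial dependence on that lag. Our lower bound rules out such a guarantee for bilinear rewards.

For linear bandits of dimension $d$ and constant sparsity, the rate over worst-case action sets is $\widetilde\Theta(\sqrt{dT})$ [8, 9]. Hao et al. [10] study the related tension between informative and rewarding actions. Our upper bound beats the sparse rate because the features at different lags are shifts of one sequence.

**Additive combinatorics.** Pratt [11] introduced skew corners in connection with matrix multiplication. Beker [12] constructed dense sets without them, following Behrend [13]. Jaber, Lovett and Ostuni [14], and independently Milićević [15], proved upper bounds of the same shape using the method of Kelley and Meka [16]. We use [14] as a black box, and our hard schedules are a variant of Beker's example. Related graphs with many induced matchings yield lower bounds in property testing [17]. We know of no earlier minimax regret rate of this shape.

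## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$ and denote the standard basis vectors by $e_i$. The letters $c,C$ denote positive absolute constants. The notation $\widetilde O$ hides logarithms and the dependence on the numbers of actions and known lags.

**Problem setup.** The model of [1, 2] is

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad r_t=u_t^\top Cx_t+z_t,\qquad x_1=0 .$$

We take $w_t=0$ and let $A,B$ form a delay line, so that $x_t=(u_{t-1},\dots,u_{t-D})$, with $u_t=0$ for $t\le0$. The stability assumption of [1] then holds with $\rho=2^{-1/D}$ and $M_\rho=2$. The output matrix is supported on a known set of lags $\mathcal L\subseteq[D]$ and on one unknown *delay* $h^*\in[D]$. Thus $r_t=\mu_t+z_t$, where

$$\mu_t=\psi(u_{t-D},\dots,u_t)+\sum_{\ell\in\mathcal L}u_t^\top F_\ell\,u_{t-\ell}+u_t^\top E\,u_{t-h^*}\tag{1}$$

and $\psi=0$. The matrices $F_\ell$ and $E$ are unknown. We include a known *background* $\psi$ in (1) because our upper bound allows it. It is zero unless stated otherwise.

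As in [1], the benchmark is open-loop:

$$\mathrm{OPT}_T=\max_{u_{1:T}\in\mathcal U^T}\sum_{t\le T}\mu_t,\qquad \mathrm{Reg}_T(\pi)=\mathrm{OPT}_T-\mathbb E_\pi\sum_{t\le T}r_t .$$

**Assumptions.** Throughout, $2\le D\le T$.

**Assumption 1 (Action set).** The set $\mathcal U\subset\mathbb R^p$ has $q$ elements, where $2\le q<\infty$.

**Assumption 2 (Scale).** With $|G|=\max_{u,v\in\mathcal U}|u^\top Gv|$, we have $\sup|\psi|+\sum_\ell|F_\ell|+|E|\le1$.

**Assumption 3 (Noise).** Given the past and $u_t$, the noise $z_t$ is centered and $1$-sub-Gaussian.

Let $R^*_s(D,T)$ be the minimax regret over such instances, maximized over $\mathcal L$ with $|\mathcal L|\le s$.

**Skew corners.** A *skew corner* is a triple of points $(x,y),(x,y+d),(x+d,y')$ with $d\ne0$. Let $\delta(D)D^2$ be the largest size of a subset of $[D]^2$ containing none. A single column shows that $\delta(D)\ge1/D$. By [12, Theorem 1.1] and [14, Theorem 1.1], for all large $D$,

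$$e^{-C\sqrt{\log D}}\le\delta(D)\le e^{-c(\log D)^{1/12}}.\tag{2}$$

## 3 Main Results

### 3.1 Sharing Observations across Delays

Suppose that every candidate delay proposes an experiment for its own purposes. We show that most candidates also learn from the experiments of the others. Set

$$K=\max\big\{1,\lfloor(4\delta(D))^{-1/3}\rfloor\big\},$$

so that $K\le D$ and $K^{-1/2}\le2\delta(D)^{1/6}$.

**Proposition 1 (Sharing).** *Let $N\ge2D$ be a multiple of $D$, let $I=\{D+1,\dots,N\}$, and let $H\subseteq[D]$. Given sets $X_a,Y_a\subseteq[N]$ for $a\in H$, define*

$$c_a(h)=\#\{t\in I:\ t\in X_a,\ t-h\in Y_a\}.$$

*Then the inequality*

$$\sum_{a\in H}c_a(h)\ \ge\ K\,\frac{c_h(h)^2}{|I|}\tag{3}$$

*fails for fewer than $D/K$ elements $h\in H$.*

**Discussion of Proposition 1.** The number $c_a(h)$ counts the observations relevant to delay $h$ in the experiment proposed by $a$. The square in (3) is the right normalization: a reward that is collected $c$ times must be estimated from order $c^2$ samples to keep the total error fixed. Every experiment can therefore be shortened by a factor of $K$, after which only order $D/K$ candidates need individual attention.

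### 3.2 Algorithm: SharedElim

**Blocks and models.** A *model* $f$ is a choice of delay and matrices satisfying Assumption 2. For a block $v\in\mathcal U^N$, positions $D+1,\dots,N$ are *informative*. The *proxy reward* $V_f(v)$ is the sum of the mean rewards at these positions, and does not depend on what precedes the block. We write $V_*$ for the true proxy reward, and $V_N^{\max}$ for its maximum over $\mathcal U^N$.

**Patterns.** For $g\in\{0,\dots,D\}$ and $h\in[D]$, the *$(g,h)$-pattern* at an informative position $t$ is

$$\big(v_t,\ (v_{t-\ell})_{\ell\in\mathcal L},\ v_{t-g},\ v_{t-h}\big).$$

There are $Q=q^{|\mathcal L|+3}$ patterns. If the delay of $f$ lies in $\{g,h\}$, its prediction for $\mu_t-\psi$ is a function $f(\omega)$ of the pattern $\omega$.

Let $c_{g,h}(v,\omega)$ count the occurrences of $\omega$ in $v$. Let $n_{g,h}(\omega)$ count its occurrences in all completed blocks, and let $\bar r_{g,h}(\omega)$ be the average of $r_t-\psi$ over them.

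**Elimination.** Set $\beta^2=2\log(4DQT^2)$ and $\gamma=(2\beta Q/D)^2$. After each block, we permanently discard every model $f$ for which

$$|f(\omega)-\bar r_{g,h}(\omega)|>\beta\big/\sqrt{n_{g,h}(\omega)}$$

for some observed pattern and some pair $(g,h)$ containing the delay of $f$. A delay *survives* while some model with that delay does. A block $v$ is *$(g,h)$-covered* if

$$n_{g,h}(\omega)\ge\gamma\,c_{g,h}(v,\omega)^2\quad\text{for every }\omega .$$

---

**Algorithm 1 (SharedElim).** Start with $N=2D$ and $\mathcal P=\mathcal U^N$. Repeat the following phase until round $T$.

1. **Budget.** Set $b=\lceil\gamma N/K\rceil$. To play a block *lightly* is to play it $b$ times. To play it *heavily* is to play it $Kb$ times.
2. **Fit.** For each pattern $\omega$ in turn:
   - each surviving $h$ selects $v_h\in\arg\max_{v\in\mathcal P}c_{0,h}(v,\omega)$;
   - play every $v_h$ lightly, then play heavily each $v_h$ that is not $(0,h)$-covered.

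   Afterwards, for each surviving $h$, fix the proxy reward $V_h$ of one surviving model with delay $h$.
3. **Reconcile.** Repeat the following until an iteration ends with none of its dissenters surviving:
   - let $\widehat V$ be a pointwise median of the $V_h$ over surviving $h$;
   - call a surviving $h$ a *dissenter* if $|V_h(v_h)-\widehat V(v_h)|>4D$ for some $v_h\in\mathcal P$, and play one such $v_h$ lightly for each dissenter;
   - choose $\lceil QD/K\rceil$ of the dissenters that still survive, or all of them if there are fewer, and play their blocks heavily.
4. **Prune.** Keep the $v\in\mathcal P$ with $\widehat V(v)\ge\max_{\mathcal P}\widehat V-14D$. Replace $\mathcal P$ by all concatenations of two kept blocks, and double $N$.

If no model survives, play arbitrarily.

---

**Remark 1 (Computation).** Like [1], we allow exact optimization over blocks. Our results concern statistical cost only.

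### 3.3 Regret Bounds

**Theorem 1 (Upper bound).** *Under Assumptions 1–3, for every $\mathcal L$ and every known background, Algorithm 1 satisfies*

$$\mathrm{Reg}_T\le CQ^2\log^2(QT)\Big(\delta(D)^{1/6}\sqrt{DT}+D^2\Big).$$

**Theorem 2 (Lower bound).** *There is an absolute constant $p$ such that the following holds for $\mathcal U=\{e_1,\dots,e_p\}$ and standard Gaussian noise. For every large $D$, there are a lag $W=O(\log D)$ and matrices $F_1,F_W$ such that, for every $T\ge D^5$, every policy has*

$$\mathrm{Reg}_T\ge\sqrt{DT}\;2^{-9\sqrt{\log_2D}}$$

*on some instance with $\psi=0$, $\mathcal L=\{1,W\}$ and these matrices. The policy may know $F_1$ and $F_W$.*

Combining these theorems with (2) answers our question.

**Corollary 1.** *Fix $s\ge2$, $\kappa\ge5$ and the action set of Theorem 2. For all large $D$ and all $D^5\le T\le D^\kappa$,*

$$e^{-C(\log D)^{1/2}}\le\frac{R_s^*(D,T)}{\sqrt{DT}}\le e^{-c(\log D)^{1/12}} .$$

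**Discussion of Corollary 1.** The rate is not $D^a\sqrt T$ up to logarithmic factors for any exponent $a$. The gap between $1/2$ and $1/12$ is inherited from (2). When general backgrounds are allowed, closing this gap is equivalent to closing it for skew corners.

**Theorem 3 (Equivalence).** *Let $\mathcal U=\{e_1,\dots,e_4\}$ and $\mathcal L=\emptyset$. Let $R^{\mathrm{bg}}(D,T)$ be the supremum, over known backgrounds, of the minimax regret. For all large $D$ and all $T\ge D^5$,*

$$c\,\delta(D)^{3/2}\le\frac{R^{\mathrm{bg}}(D,T)}{\sqrt{DT}}\le C\,\delta(D)^{1/6}\log^2T .$$

Finally, the difficulty requires both an unknown delay and other reward terms.

**Proposition 2 (Additive cases).** *Regret $\widetilde O(\sqrt T+D)$ is attainable (a) if $h^*$ is known, and (b) if $\mathcal L=\emptyset$ and $\psi=0$.*

Part (b) covers the mean rewards of the delayed environment in [1], up to scaling.

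### 3.4 Regret Analysis

**Confidence and coverage.** The first lemma explains the definition of a covered block. The second translates Proposition 1 into the language of the algorithm.

**Lemma 1 (Confidence set).** *With probability at least $1-1/T$, the true model is never discarded. Moreover, if $v$ is $(g,h)$-covered, any two surviving models with delays in $\{g,h\}$ satisfy $|V_f(v)-V_{f'}(v)|\le D$.*

**Lemma 2 (Coverage).** *A heavily played block is $(g,h)$-covered for all $g,h$. If blocks $(v_h)_{h\in H}$ are played lightly, then for each fixed $g$, fewer than $QD/K$ of the $v_h$ fail to be $(g,h)$-covered.*

**One phase.** Step 2 produces a list of proxy rewards, one of which is accurate. Testing them separately would lose the factor $K$. Step 3 avoids this through a version of the halving algorithm [19], applying Lemma 2 with the unknown value $g=h^*$. Step 4 is phased elimination [9].

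**Lemma 3 (Accuracy and cost).** *Suppose that the true model is never discarded. A phase plays at most $\Gamma Db$ blocks, where $\Gamma=5Q^2\log_2(2D)$. When Step 3 ends, $|\widehat V-V_*|\le5D$ on $\mathcal P$.*

**Lemma 4 (Regret per block).** *On the same event, over the rounds of any one block, the learner's total mean reward is at most $62D$ below that of an optimal sequence.*

**Confinement.** For the lower bounds, fix a known reward $\phi(u_{t-D},\dots,u_t)\in[-\frac12,0]$ and sets $X,Y\subseteq\mathcal U$. For $u\in\mathcal U^T$, let $\mathrm{loss}(u)$ be the shortfall of its total $\phi$-reward from the maximum, and let

$$N_h(u)=\#\{h<t\le T:\ u_t\in X,\ u_{t-h}\in Y\}.$$

**Lemma 5 (Confinement implies regret).** *Let $T\ge D^5$, $H\subseteq[D]$ and $\alpha\in(0,1]$, with $\alpha|H|\ge320$. Suppose that:*

1. *for each $h\in H$, some $u$ has $\mathrm{loss}(u)\le1$ and $N_h(u)\ge\alpha T$;*
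2. *every $u$ satisfies $\sum_{h\in H}N_h(u)\le20\big(T+D^2\,\mathrm{loss}(u)\big)$.*

*Put $\varepsilon=\sqrt{|H|/(160T)}$. Under standard Gaussian noise, every policy has regret at least $\alpha\sqrt{|H|T}/60$ for one of the mean rewards*

$$\phi\qquad\text{or}\qquad\phi+\varepsilon\,\mathbf 1\{u_t\in X,\ u_{t-h}\in Y\},\quad h\in H .$$

A skew corner-free set supplies schedules that each test only one delay in $H$. The remaining task is to enforce them with pairwise rewards and a fixed number of actions. We use a computation tableau in the style of Cook [18]: lag $1$ links adjacent tape cells, and lag $W$ links successive configurations. Since the learner chooses the tape, the construction must also tolerate arbitrary initial contents and deliberate errors.

## 4 Conclusion

One unknown delay can be nearly as hard as $D$ separate arms, but the shift structure always provides a superpolylogarithmic saving. Skew corner-free sets govern this saving from both sides. We have not settled the case of exactly one known lag, or the lower bound for horizons below $D^5$. It also remains open whether the saving persists for several unknown delays or for general compact action sets.

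## Appendix A. Proof of Proposition 1

Let $H'$ be the set of $h$ for which (3) fails. For $h\in H'$,

$$c_h(h)\le\sum_{a\in H}c_a(h)<K\frac{c_h(h)^2}{|I|}\le Kc_h(h).\tag{4}$$

This is impossible if $K=1$. We may therefore assume that $K\ge2$, and hence $\delta(D)\le1/(4K^3)$.

Suppose that $|H'|\ge D/K$, and define

$$\mathcal V=\{(a,t)\in H'\times I:\ t\in X_a,\ t-a\in Y_a\}.$$

By (4), $c_h(h)>|I|/K$ on $H'$. Therefore $|\mathcal V|=\sum_{h\in H'}c_h(h)>D|I|/K^2$.

Join two distinct points $(a,t),(a,t')$ of $\mathcal V$ if, for one of their two orderings, $h=a+t-t'$ lies in $H'$. In that case $t\in X_a$ and $t-h=t'-a\in Y_a$, so $t$ is counted by $c_a(h)$. The triple $(a,h,t)$ determines the edge. By (4), the number of edges is at most

$$\sum_{h\in H'}\sum_{a\in H}c_a(h)<K|\mathcal V| .$$

By Turán's theorem, a graph with $n$ vertices and average degree $d$ has an independent set of size at least $n/(d+1)$. We obtain one of size at least $|\mathcal V|/(2K+1)\ge D|I|/(3K^3)$.

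This set has no skew corner. Indeed, if it contained $(a,t'),(a,t'+d),(a+d,t'')$ with $d\neq0$, then $a+d\in H'$ and the first two points would be adjacent.

Split $I$ into $|I|/D$ intervals of length $D$. One of the resulting squares contains at least $D^2/(3K^3)$ points of the set. Translating this square gives $\delta(D)\ge1/(3K^3)$, a contradiction. ∎

## Appendix B. Proof of Theorem 1

### B.1 Proof of Lemma 1

There are $2D$ pairs $(g,h)$ containing $h^*$. Fix one, together with a pattern $\omega$ and an integer $n\le T$. Whether a round is informative and displays $\omega$ is determined before its noise is drawn. By the Azuma–Hoeffding inequality, the probability that $n$ such rounds occur and the first $n$ noises sum to more than $\beta\sqrt n$ in absolute value is at most $2e^{-\beta^2/2}$. A union bound gives failure probability at most $4DQTe^{-\beta^2/2}=1/T$.

For the second claim, the two models differ by at most $2\beta/\sqrt{n_{g,h}(\omega)}$ on each observed pattern. Summing over the patterns that occur in $v$ gives

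$$|V_f(v)-V_{f'}(v)|\le\sum_\omega\frac{2\beta\,c_{g,h}(v,\omega)}{\sqrt{n_{g,h}(\omega)}}\le\frac{2\beta Q}{\sqrt\gamma}=D.\qquad∎$$

### B.2 Proof of Lemma 2

If a pattern occurs $c\le N$ times in a block, heavy play produces $Kbc\ge\gamma Nc\ge\gamma c^2$ occurrences.

For light play, fix $g$ and write $\omega=(\omega',y)$, where $y$ is the last entry. Let $X_a$ be the set of informative positions of $v_a$ at which the other entries of the pattern equal $\omega'$. This set does not depend on $h$. Let $Y_a$ be the set of positions at which $v_a$ equals $y$.

Then $c_a(h)=c_{g,h}(v_a,\omega)$. By Proposition 1, with fewer than $D/K$ exceptions $h$,

$$n_{g,h}(\omega)\ge b\sum_{a\in H}c_a(h)\ge\frac{bK}{N}c_h(h)^2\ge\gamma\,c_{g,h}(v_h,\omega)^2 .$$

Taking the union of the exceptions over the $Q$ patterns proves the claim. ∎

### B.3 Proof of Lemma 3

**Fitting.** By Lemma 2, Step 2 plays at most $Q(Db+QDb)\le2Q^2Db$ blocks. Afterwards, every surviving $h$ satisfies

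$$n_{0,h}(\omega)\ge\gamma\max_{v\in\mathcal P}c_{0,h}(v,\omega)^2\quad\text{for all }\omega.$$

Thus all of $\mathcal P$ is $(0,h)$-covered. By Lemma 1, every model with delay $h$ that survives now or later is within $D$ of $V_h$ on $\mathcal P$. Comparing such a model with the true one shows that, throughout Step 3,

$$h\text{ survives and }v\in\mathcal P\text{ is }(h^*,h)\text{-covered}\ \Longrightarrow\ |V_h(v)-V_*(v)|\le2D.\tag{5}$$

We also have $|V_{h^*}-V_*|\le D$ on $\mathcal P$.

**Accuracy.** The delay $h^*$ survives, so it is not a dissenter in the last iteration. Hence $|\widehat V-V_*|\le4D+D$ on $\mathcal P$.

**Number of iterations.** Consider an iteration at whose end some dissenter survives. We claim that one of its heavily played blocks $v_h$ satisfies $|V_h(v_h)-V_*(v_h)|\le2D$. There are two cases.

- If $\lceil QD/K\rceil$ dissenters were chosen, then by Lemma 2 one of them had an $(h^*,h)$-covered block after the light play. It survived at that time, so (5) applies.
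- Otherwise every remaining dissenter was chosen. After the heavy play, (5) applies to one that still survives.

Since $h$ is a dissenter, it follows that $|\widehat V(v_h)-V_*(v_h)|>2D$. Because $\widehat V$ is a median, at least half of the delays $g$ that entered the iteration satisfy $|V_g(v_h)-V_*(v_h)|>2D$. The block $v_h$ is $(h^*,g)$-covered for every $g$, so by (5) none of these delays survives.

There are therefore at most $\log_2(2D)$ iterations. Each plays at most $Db+(QD+K)b\le3QDb$ blocks. Adding the cost of Step 2 gives at most $\Gamma Db$. ∎

### B.4 Proof of Lemma 4

Every completed phase contains a complete block, so $N\le2T$ in every phase. Fix $\bar N=2^jD\ge2T$, and let $v^\star$ maximize $V_*$ on $\mathcal U^{\bar N}$.

Cut $v^\star$ into consecutive pieces of length $N$. Replacing one piece affects its own informative terms and at most $2D$ other terms, each by at most $2$. By the optimality of $v^\star$, every piece $w$ therefore satisfies $V_*(w)\ge V_N^{\max}-4D$.

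We prove by induction that, in every phase, $\mathcal P$ contains all these pieces and

$$V_*(v)\ge V_N^{\max}-58D\quad\text{for all }v\in\mathcal P.\tag{6}$$

Both statements hold for $N=2D$. For the inductive step, Lemma 3 gives $\widehat V(w)\ge V_N^{\max}-9D$ for every piece, and $\max_{\mathcal P}\widehat V\le V_N^{\max}+5D$. Thus all pieces are kept, and every kept block has $V_*\ge V_N^{\max}-28D$.

For any two blocks, $|V_*(vv')-V_*(v)-V_*(v')|\le D$. A concatenation of kept blocks therefore has proxy reward at least

$$2V_N^{\max}-57D\ge V_{2N}^{\max}-58D .$$

This completes the induction.

Now suppose that the first $N'\le N$ actions of $v\in\mathcal P$ are played, where $N'<N$ is possible at the horizon. Replace them by the actions of an optimal sequence in the same rounds. By (6), the proxy reward increases by at most $58D$. The terms after position $N'$ change by at most $2D$ in total. Hence the optimal sequence gains at most $60D$ on the informative positions played, and at most $2D$ during the warm-up. ∎

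### B.5 Proof of Theorem 1

Suppose that the true model is never discarded. Since $b\le1+\gamma N/K$, the number of blocks started in a phase is at most

$$\min\Big\{\Gamma D+\frac{\Gamma D\gamma N}{K},\ \frac TN+1\Big\}\le1+\Gamma D+2\beta Q\sqrt{\frac{\Gamma T}{DK}} .$$

There are at most $\log_2(2T)$ phases, and each block costs at most $62D$. The failure event adds at most $2$ to the expected regret. Substituting $\beta$, $\Gamma$ and $K^{-1/2}\le2\delta(D)^{1/6}$ gives the theorem. ∎

## Appendix C. Proofs of Theorems 2 and 3

### C.1 Proof of Lemma 5

Let $\mathbb P_0$ be the law of the interaction under $\phi$, and let $\mathbb P_h$ be its law with the extra reward at delay $h$. If the regret $\mathbb E_0[\mathrm{loss}]$ is at least $\sqrt{DT}$, we are done.

Otherwise, condition 2 and $T\ge D^5$ give $\sum_{h\in H}\mathbb E_0N_h\le40T$. Choose $h$ with $\mathbb E_0N_h\le40T/|H|$. The chain rule and Markov's inequality give

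$$\mathrm{KL}(\mathbb P_0\|\mathbb P_h)=\frac{\varepsilon^2}{2}\mathbb E_0N_h\le\frac18,\qquad\mathbb P_0\Big(N_h\ge\frac{\alpha T}2\Big)\le\frac{80}{\alpha|H|}\le\frac14 .$$

By Pinsker's inequality, $\mathbb P_h(N_h<\alpha T/2)\ge1/2$.

On this event, condition 1 gives $\mathrm{OPT}_T-\sum_t\mu_t\ge\varepsilon\alpha T/2-1$. The left side is always nonnegative. The regret is therefore at least

$$\frac{\alpha\sqrt{|H|T}}{4\sqrt{160}}-\frac12\ \ge\ \frac{\alpha\sqrt{|H|T}}{60},$$

where we used $\alpha\sqrt{|H|T}\ge\alpha|H|\ge320$. ∎

### C.2 Schedules

Call sets $S_a\subseteq\mathbb Z_M$, indexed by $a\in\Lambda\subseteq[M-1]$, a *skew family* if

$$a+x\equiv a'+x'\pmod M,\quad a,a'\in\Lambda,\quad x,x'\in S_a\quad\Longrightarrow\quad a'=a .$$

*Schedule $a$* assigns to each integer $j$ the two bits

$$\xi_j=\mathbf 1\{j-a\in S_a\},\qquad\eta_j=\mathbf 1\{j\in S_a\},$$

with membership taken modulo $M$. The definition of a skew family gives the following property.

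**(S)** In schedule $a$, if $\xi_j=\eta_{j-a'}=1$ with $a'\in\Lambda$, then $a'=a$. For $a'=a$, this happens for exactly $|S_a|$ values of $j$ per period.

### C.3 Proof of Theorem 3

Write $\delta=\delta(D)$. The upper bound follows from Theorem 1, since $\delta\ge1/D$ and $T\ge D^5$ imply $D^2\le\delta^{1/6}\sqrt{DT}$.

For the lower bound, let $D'=\lfloor D/2\rfloor$ and $M=2D'$. Nine translates of $[D']^2$ cover $[D]^2$. Hence $[D']^2$ contains a skew corner-free set of size at least $\delta D^2/9$.

Let $S_a$ be its column over $a$, and let $\Lambda=\{a:|S_a|\ge\delta D/9\}$. The other columns hold at most $\delta D^2/18$ points, so $|\Lambda|\ge\delta D/9$. A congruence $a+x\equiv a'+x'$ among elements of $[D']$ is an equality. If $a'\ne a$, it yields a skew corner with $d=a'-a$. Thus $(S_a)_{a\in\Lambda}$ is a skew family.

Identify the four actions with the pairs $(\xi,\eta)$, and put $X=\{\xi=1\}$ and $Y=\{\eta=1\}$. Let $\psi=0$ if the window $(u_{t-D},\dots,u_t)$ is a segment of a schedule or begins with the padding vector $0$. Let $\psi=-1/2$ otherwise.

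We apply Lemma 5 with $\phi=\psi$, $H=\Lambda$ and $\alpha=\delta/18$.

- Schedule $a$ has zero loss and $N_a\ge|S_a|T/(2M)\ge\alpha T$. This gives condition 1.
- By (S), an unpenalized round $t>D$ contributes at most $1$ to $\sum_hN_h$. There are $D+2\,\mathrm{loss}$ other rounds, each contributing at most $D$. This gives condition 2.
- By (2), $\alpha|H|\ge320$ for large $D$.

The extra reward is bilinear, with $E=\varepsilon\mathbf 1_X\mathbf 1_Y^\top$ and $\varepsilon\le1/2$. Lemma 5 gives regret at least $c\,\delta^{3/2}\sqrt{DT}$. ∎

### C.4 Proof of Theorem 2

**An explicit skew family.** We replace the sphere in Beker's construction [12] by a paraboloid, which avoids choosing parameters by pigeonhole. Let

$$k=\lfloor\sqrt{\log_2D}\rfloor-2,\qquad M=2^{k^2+3k},\qquad[\mathbf v;m]=\sum_{i=1}^kv_i2^{k(i-1)}+m\,2^{k^2}.$$

For $\mathbf a\in\{1,\dots,2^{k-1}\}^k$, put $a=[\mathbf a;\|\mathbf a\|^2]$ and

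$$S_a=\big\{[\mathbf y;2\langle\mathbf a,\mathbf y\rangle]:\ \mathbf y\in\{0,\dots,2^{k-1}-1\}^k\big\}.$$

Let $\Lambda$ be the set of these numbers $a$. Then $|\Lambda|=|S_a|=2^{k^2-k}$.

Adding an element of $\Lambda$ to an element of any $S_a$ causes no carry in the $k$ low digits. The top part of the sum is at most $3k4^{k-1}<2^{3k}$, so the sum is below $M$. A congruence $a+x\equiv a'+x'$ with $x,x'\in S_a$ therefore gives

$$\mathbf a'-\mathbf a=\mathbf y-\mathbf y',\qquad\|\mathbf a'\|^2-\|\mathbf a\|^2=2\langle\mathbf a,\mathbf y-\mathbf y'\rangle .$$

Together these imply $\|\mathbf a'-\mathbf a\|^2=0$. Hence the sets form a skew family.

**The machine.** Let $W=2k^2+2k+1$, which is odd. A *register* of $W$ bits holds $\mathbf a$, a counter $j\in\mathbb Z_M$ and one unused bit. Every bit string is a valid register.

Fix a one-tape Turing machine, independent of $k$, with the following behavior. Its *initial configuration* consists of $W$ cells holding a register, blank work tracks, flags on the two end cells, and the head on the first cell in the start state. It computes the bits $(\xi_j,\eta_j)$ of schedule $a$ and replaces $j$ by $j+1$. It then halts on the first cell, in a state recording the two bits.

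This task is schoolbook arithmetic, which uses linear space and polynomial time. By enlarging the work alphabet, we keep the machine within the $W$ cells. We also make its running time $\tau$ a polynomially bounded function of $W$ alone. To do so, simulate each step by one full sweep back and forth, and pad to a fixed power of $W$ sweeps using unary counters.

Let $\Sigma$ be the finite set of cell contents, including the head and its state when present. Write $\#$ for a missing neighbor. Two local maps act on a cell and its neighbors:

- $\Phi_0(y^-,y,y^+)$ performs one step of the machine, and is arbitrary on illegal triples.
- $\Phi_1(y^-,y,y^+)$ keeps the register bit of $y$ and restores everything else to the initial configuration. It recognizes the end cells by the symbol $\#$.

**Actions and rewards.** An action is a tuple

$$(\sigma,\iota,y^-,y,y^+)\in\{0,1\}^2\times(\Sigma\cup\{\#\})\times\Sigma\times(\Sigma\cup\{\#\}).$$

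Their number $p$ is an absolute constant, and we identify them with $e_1,\dots,e_p$. An action is an *opener* if $y^-=\#$. A *tick* is an opener whose cell $y$ carries a halting state. Let $X$ and $Y$ be the sets of ticks recording $\xi=1$ and $\eta=1$, respectively.

We impose two rules.

- **Lag $1$, for $t\ge2$.** If $u_t$ is an opener, require $\sigma_t=\sigma_{t-1}$, $y^+_{t-1}=\#$, and $\iota_t=\mathbf 1\{u_t\text{ is a tick}\}$. Otherwise require $\sigma_t\ne\sigma_{t-1}$, $\iota_t=\iota_{t-1}$, $y_t^-=y_{t-1}$ and $y_{t-1}^+=y_t$.
- **Lag $W$, for $t>W$.** Require $\sigma_t=\sigma_{t-W}$ and $y_t=\Phi_{\iota_{t-W}}(y^-_{t-W},y_{t-W},y^+_{t-W})$.

Each violated rule costs $2$, and each opener at a round $t\ge2$ costs $1$. Let $\phi$ be minus one tenth of the cost of the round. Every function of two basis vectors is bilinear, so

$$\phi=u_t^\top F_1u_{t-1}+u_t^\top F_Wu_{t-W},\qquad|F_1|+|F_W|\le\tfrac12 .$$

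Put $P=(\tau+1)W$ and $H=\{Pa:a\in\Lambda\}$. For large $D$ we have $P\le2^k$, so $PM\le D$ and $H\subseteq[D]$.

**The cost of a sequence.** Consider the windows $(iW,(i+1)W]$ for $1\le i\le m$, where $m=\lfloor T/W\rfloor-1$. In a window without violations, $\sigma_{(i+1)W}=\sigma_{iW}$, so $\sigma$ changes an even number of times. Since $W$ is odd, the window contains an opener.

Every window therefore costs at least $1$. Equality holds exactly when it has one opener and no violation, in which case we call it *clean*. A sequence with $Z$ unclean windows costs at least $m+Z$.

**Condition 1 of Lemma 5.** Start the machine from the register $(\mathbf a,0)$ and list its configurations row by row, applying $\Phi_1$ after each halt. Use parity bits $0,1,0,\dots,0$ in every row.

This sequence has no violations and costs at most $m+2$, so its loss is at most $1$. Its ticks are $P$ rounds apart and follow schedule $a$. By (S),

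$$N_{Pa}\ge|S_a|\Big(\Big\lfloor\frac T{PM}\Big\rfloor-1\Big)\ge\frac{|S_a|\,T}{2PM}\ge\alpha T,\qquad\text{where }\alpha=2^{-5k-1}.$$

The same sequence shows that the minimum cost is at most $m+2$. Hence every sequence satisfies $Z\le10\,\mathrm{loss}+2$.

**Condition 2 of Lemma 5.** Call round $t$ *safe* if $[t-D,t]$ is covered by clean windows.

Along consecutive clean windows, $\sigma$ has period $W$, so the openers are exactly $W$ rounds apart. The actions from one opener up to the next spell a row of $W$ cells with correct copies of their neighbors. They share a flag $\iota$, which equals $1$ exactly when the row starts with a tick. Consequently, whatever that row contains, the row after a tick is an initial configuration for some register.

Let $t$ be safe with $u_t\in X$, and let $t_0$ be the first tick in $[t-D,t]$. The later ticks in this interval occur at $t_0+P,t_0+2P,\dots$ and report consecutive terms of a single schedule. By (S), at most one $h\in H$ has $u_{t-h}\in Y$ with $t-h>t_0$. At most one more has $t-h=t_0$. A safe round thus contributes at most $2$ to $\sum_hN_h$.

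Since $W\le D$, there are at most $2D(Z+2)$ unsafe rounds, and each contributes at most $D$. Therefore

$$\sum_{h\in H}N_h\le2T+2D^2(10\,\mathrm{loss}+4)\le20(T+D^2\,\mathrm{loss}).$$

**Conclusion.** Since $\log_2D<(k+3)^2$, we have $|H|\ge D\,2^{-7k-9}$. In particular, $\alpha|H|\ge320$ for large $D$. The instances of Lemma 5 have the form (1) with $\psi=0$ and $E\in\{0,\varepsilon\mathbf 1_X\mathbf 1_Y^\top\}$, and they satisfy Assumption 2. On one of them, the regret is at least

$$\frac{2^{-5k-1}}{60}\sqrt{2^{-7k-9}DT}\ \ge\ 2^{-9(k+2)}\sqrt{DT}\ \ge\ 2^{-9\sqrt{\log_2D}}\sqrt{DT}.\qquad∎$$

## Appendix D. Proof of Proposition 2

**Part (a).** Run Algorithm 1 with $K=1$, using only models with delay $h^*$. Light and heavy play coincide, and there are no dissenters. A phase therefore plays at most $Qb$ blocks. As in Appendix B.5, it starts at most $1+Q+\sqrt{Q\gamma T}$ blocks. By Lemma 4, its regret is $O(QD+Q^{3/2}\beta\sqrt T)$. Summing over the phases proves the claim.

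**Part (b).** We use the same elimination rule for models. Write $f(x,y)$ for the mean reward under $f$ when the current action is $x$ and the delayed action is $y$, and let $f_*$ be the true model.

Start with $\mathcal U_0=\mathcal U$. In stage $j\ge0$, put $\varepsilon_j=2^{-j}$ and $n_j=\lceil36q^6\beta^2\varepsilon_j^{-2}\rceil$. Play one block of $D+n_j$ independent uniform actions from $\mathcal U_j$.

For distinct $g,h\in[D]$, each pattern in $\mathcal U_j^3$ has expected count at least $n_j/q^3$. Each action affects at most three terms of this count, and each term involves three actions. By McDiarmid's inequality, the count is below $n_j/(2q^3)$ with probability at most $e^{-n_j/(18q^6)}\le e^{-2\beta^2}$.

Thus, with probability at least $1-2/T$, the true model survives and the following holds after every completed stage. Any two surviving models with different delays satisfy

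$$|f(x,y)-f'(x,y')|\le\varepsilon_j\quad\text{for all }x,y,y'\in\mathcal U_j.\tag{7}$$

If only one delay survives, use part (a) for the remaining rounds. Its analysis does not depend on the actions played before it starts.

Otherwise, take survivors $f,f'$ with different delays, fix $y_0\in\mathcal U_j$, and let $\theta(x)=f(x,y_0)$. The true delay differs from at least one of their delays. By (7), $|f_*(x,y)-\theta(x)|\le2\varepsilon_j$ on $\mathcal U_j^2$. Set

$$\mathcal U_{j+1}=\Big\{x\in\mathcal U_j:\ \theta(x)\ge\max_{\mathcal U_j}\theta-8\varepsilon_j\Big\}.$$

The values of $f_*$ on $\mathcal U_{j+1}^2$ then differ by at most $12\varepsilon_j$.

In any sequence over $\mathcal U_j$, replace the discarded actions one at a time by a maximizer of $\theta$. At a round $t>h^*$, this gains at least $4\varepsilon_j$ immediately and loses at most $4\varepsilon_j$ at round $t+h^*$. Replacements in the first $h^*$ rounds lose at most $4D\varepsilon_j$ in total. Over all stages, restricting the actions therefore lowers the optimum for any horizon by at most $8D$.

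Let the stages last $T_1$ rounds, and let $\bar f$ be the maximum of $f_*$ over pairs of actions from the last set played. Then $\mathrm{OPT}_{T_1}\le T_1\bar f+9D$. Every informative round of stage $j$ has mean reward at least $\bar f-24\varepsilon_j$, and there are at most $\min\{n_j,T\}\le\sqrt{n_jT}$ such rounds. There are $O(\log T)$ stages, so their total regret is at most

$$9D+\sum_j\Big(2D+24\varepsilon_j\sqrt{n_jT}\Big)=\widetilde O(\sqrt T+D).$$

The failure event adds at most $4$ to the expected regret. ∎
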